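\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rev}{\mathcal{R}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Transparent Sequential Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential cut auction sells a basis of a matroid one element at a time, through first price auctions on cuts. Syrgkanis and Tardos bounded its Bayes-Nash price of anarchy by $2.58$, even for correlated values, assuming that only the winner and the price are announced after each round. We ask what happens if the losing bids are published too. With sealed losing bids we show that the worst-case price of anarchy is exactly $\frac{e}{e-1}\approx1.58$. With public bids, the worst case over correlated priors, cut selection rules and tie-breaking rules is $\Theta(\min\{\sqrt r,\ \log n/\log\log n\})$ for at most $n$ players and rank at most $r$, and $\Theta(\log r/\log\log r)$ for spanning trees. The upper bounds hold whatever is disclosed in addition to winners and prices. The lower bounds need only that the names of the positive bidders are published, and on arbitrarily fine bid grids they hold at sequential equilibria without overbidding. We also give two conditions under which any such disclosure costs only a constant. If every round invites all players who can still be served, the price of anarchy is at most $12$ for arbitrary priors. The proof uses Blackwell and Ferguson's strategy for the Big Match as a deviation. If values are independent, it is at most $2(\frac{e}{e-1})^2<5.01$ for every choice of cuts.
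\end{abstract}

\section{Introduction}

A seller who runs many auctions has to decide what to publish about each of them. Releasing the full list of bids makes the process easy to audit, and it changes neither the allocation rule nor the payments. It does change incentives when the losers come back, because a losing bid tells future opponents something about the player who made it.

We study this effect in the sequential cut auction of Paes Leme, Syrgkanis and Tardos \cite{PST}. The sets of players that can be served together form a matroid. In each round the auctioneer picks a cut that avoids the previous winners and sells one place by a first price auction among the players in that cut. In a network, for instance, a spanning tree can be assembled through a series of small local auctions. With full information this implements the VCG outcome \cite{PST}. Syrgkanis and Tardos \cite{ST12} showed that in the Bayesian setting the price of anarchy is at most $1+\frac{e}{e-1}$, even if values are correlated.

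Their proof lets a player make the same bid in every round until he wins. This works because his unsuccessful attempts are invisible: only winners and prices are announced. Their bound for matching markets with independent types, in contrast, needs no assumption about what is announced. So is secrecy a convenience of the matroid proof, or is it the reason the auction works? The goal of this paper is to answer this question quantitatively.

If losing bids are public, a player can count on only one attempt, since afterwards his opponents may react. He must therefore choose the round in which to try, knowing only the past. We show that the efficiency of the auction is governed by this stopping problem. In general it is hard, and equilibria can exploit its difficulty. With suitable cuts, or with independent values, it can be solved up to a constant.

\subsection{Our Results}

All our upper bounds hold for every mixed Bayes-Nash equilibrium and make no assumption about overbidding. Winners and prices are always announced.

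In Section \ref{sec:sealed} we settle the baseline. With sealed losing bids the price of anarchy is at most $\frac{e}{e-1}$ for every matroid, cut rule and correlated prior (Theorem \ref{thm:sealed}). This improves the bound of $2.58$ in \cite{ST12}, and it is tight already in rank one.

Section \ref{sec:public} contains our main result. With public bids and correlated values, the worst-case price of anarchy for at most $n$ players and rank at most $r$ is
\[
\Theta\Big(\min\Big\{\sqrt r,\ \frac{\log n}{\log\log n}\Big\}\Big),
\]
and for graphic matroids it is $\Theta(\log r/\log\log r)$ (Corollary \ref{cor:main}). The worst case ranges over priors, cut rules and tie-breaking rules. No disclosure policy does worse than this, and publishing just the names of the positive bidders is already as bad. The lower bound uses only minimal cuts. It holds for Bayes-Nash equilibria with continuous bids, and for sequential equilibria without overbidding on arbitrarily fine grids. It concerns the worst equilibrium, and we make no claim about the best one.

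In Section \ref{sec:robust} we show that the loss needs both correlation and freedom in the choice of cuts. If the auctioneer always picks the largest available cut, the price of anarchy is at most $12$ for every matroid, prior and disclosure policy (Theorem \ref{thm:maximal}). If values are independent, it is less than $5.01$ for every cut rule and disclosure policy (Theorem \ref{thm:indep}). We do not claim that these two constants are tight. Thus an auctioneer who knows nothing about the prior can have either local auctions or public bids, but combining the two can be arbitrarily costly.

\subsection{Related Work}

The closest work is \cite{PST,ST12}. To our knowledge the bound of \cite{ST12} was the best known for Bayesian cut auctions, and no bound was known with public bids and private values that are not common knowledge. Syrgkanis and Tardos \cite{ST13} later proved a composition theorem for sequential mechanisms that is robust to what the players observe. It treats independent types and a fixed list of mechanisms, whereas here the participants in each round depend on the earlier winners. Our Theorem \ref{thm:indep} combines the bluffing technique of \cite{ST12,ST13} with the online matching algorithm of Aggarwal et al.\ \cite{AGKM}. Hartline \cite{Hartline} goes in the other direction, deriving online matching guarantees from auction analysis. Other auctions for matroids include the ascending auction of \cite{BVSV} and the one-shot pay-your-bid auctions studied in \cite{HHT,LS}.

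Correlation is known to cause polynomial inefficiency in simultaneous item auctions \cite{BR,FFGL}. From these constructions we take the idea of hiding one cheap opportunity among many expensive ones. There a player is afraid of winning several items. A player in a cut auction cannot win twice, so the deterrent has to come from disclosure. Feldman, Lucier and Syrgkanis \cite{FLS} prove linear inefficiency for sequential item auctions with full information, using additive players alongside unit-demand ones. In economics, Bergemann and H\"orner \cite{BH} show that disclosing bids in repeated first price auctions can support inefficient pooling equilibria. Our players pool for a similar reason, and our contribution is to determine how much this can cost.

The stopping rule in Theorem \ref{thm:maximal} is due to Blackwell and Ferguson \cite{BF}. Drucker \cite{Drucker} studies related problems of choosing one safe moment in an adversarial sequence.

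\section{An Illustrative Example and Preliminaries}
\label{sec:prel}

We begin with an example showing what a player can gain from keeping his value secret. One item is sold by a first price auction to two players. The \emph{rival} has value $1$ and wins ties. The \emph{hider} has value $1$ or $0$, each with probability $\frac12$.

\begin{lemma}\label{lem:example}
Let the allowed bids be either all nonnegative reals, or the multiples of $\delta$ in $[0,1]$, where $1/\delta$ is an even integer. There is an equilibrium without overbidding in which the rival, and the hider with value $1$, each have expected utility $\frac12$.
\end{lemma}

\begin{proof}
Let $Z,Z'$ be independent with $\Pr[Z\le z]=\Pr[Z'\le z]=\frac1{2(1-z)}$ for $z\in[0,\frac12]$. Write $\lceil z\rceil$ for $z$ rounded up to an allowed bid, and set $\delta=0$ in the continuous case. The hider bids $0$ if his value is $0$, and otherwise bids $\lceil Z\rceil$ conditioned on $Z>0$. Since $\Pr[Z=0]=\frac12$, the rival faces a bid distributed as $\lceil Z\rceil$. The rival bids $\max\{\lceil Z'\rceil-\delta,0\}$.

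An allowed bid $b\in[0,\frac12]$ of the rival wins with probability $\frac1{2(1-b)}$, and so does an allowed bid $b\in(0,\frac12]$ of the hider. All these bids yield $\frac12$ to a player of value $1$, and all others yield less.
\end{proof}

If instead the hider is known to have value $1$, it is an equilibrium for both to bid $1$ and earn nothing. Now suppose that the hider is first offered another auction, which he is unlikely to win. If losing bids are sealed, trying costs him nothing. If they are public, trying gives him away, and he may prefer to stay silent. Our lower bound arranges for many players to stay silent at once.

\subsection{Cut Auctions and Disclosure Policies}

The $n$ players are the elements of a matroid of rank $r$ without loops. Player $i$ knows his value $v_i\ge0$ for being served. The profile $v$ is drawn from a commonly known, possibly correlated, prior with finite means. Utilities are quasilinear.

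A \emph{cut} is the complement of a proper flat, that is, a nonempty set whose complement is closed under taking spans. The edge cuts of a graph are examples. The minimal cuts are the complements of hyperplanes. Parallel elements belong to the same cuts.

There are $r$ rounds. Let $W_t$ be the set of winners of the first $t$ rounds. In round $t$ the players in a cut $C_t$ disjoint from $W_{t-1}$ submit bids. The highest bidder is served and pays his bid $p_t$, with ties broken by a priority order. The winner and $p_t$ are then \emph{announced}. The cut and the priority order are commonly known functions of the earlier announcements. Since $C_t$ avoids $\spn(W_{t-1})$, the winners form a basis.

A \emph{disclosure policy} gives each player, after each round, an additional signal that is a function of the bids made so far. Bids are \emph{sealed} if there is no such signal, and \emph{public} if everyone sees all of them. We use the following fact from \cite{PST}, with a proof that covers our definition of a cut.

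\begin{lemma}[\cite{PST}]\label{lem:match}
In every run of the auction and for every basis $B$, there is a bijection $t:B\to\{1,\dots,r\}$ with $i\in C_{t(i)}$ for all $i\in B$.
\end{lemma}

\begin{proof}
Take rounds $t_1<\dots<t_k$. Let $F_j$ be the flat of players who belong to none of $C_{t_j},\dots,C_{t_k}$, and let $F_{k+1}$ be the ground set. The winner of round $t_j$ lies in $F_{j+1}\setminus F_j$, so $F_1$ has rank at most $r-k$. Hence these $k$ cuts together contain at least $k$ elements of $B$, and Hall's theorem applies.
\end{proof}

\subsection{Efficiency at Equilibrium}

Fix a Bayes-Nash equilibrium, possibly mixed. Let $\SW$ be the expected total value of the winners, $\rev$ the expected revenue, and $U=\SW-\rev$ the expected total utility. A player can always bid $0$, so $U\ge0$ and $\rev\le\SW$. Let $B(v)$ be a basis of maximum value and $\opt$ its expected value. The \emph{price of anarchy} is the supremum of $\opt/\SW$ over equilibria.

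For finite games we also use \emph{sequential equilibrium} \cite{KW}. It requires optimal play at every information set, under beliefs that are limits of the Bayesian beliefs of fully mixed strategies converging to the equilibrium. Our upper bounds are stated for continuous bids. On a grid of step $\delta$, rounding the deviating bids up costs each player at most $\delta$, so the bounds hold there with $\SW+n\delta$ in place of $\SW$.

The next lemma describes deviations that work under any disclosure. A \emph{stopping rule} for player $i$ selects at most one round $\tau_i$ in which he takes part. It decides in each round using only $v_i$, private coins and the earlier announcements. We write $\tau_i=\infty$ if it selects no round.

\begin{lemma}\label{lem:stop}
Under any disclosure policy, let each player have a stopping rule $\tau_i$ and a bid $z_i\le v_i$ depending on $v_i$. Then, evaluated on the equilibrium run,
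\[
\sum_i\E\big[(v_i-z_i)\,\one\{\tau_i<\infty,\ p_{\tau_i}<z_i\}\big]\le\SW .
\]
\end{lemma}

\begin{proof}
Let $i$ follow his equilibrium strategy before $\tau_i$, bid $z_i$ in round $\tau_i$, and bid $0$ afterwards. The other players' bids up to and including round $\tau_i$ are unchanged. If $\tau_i<\infty$, his utility is nonnegative, and it equals $v_i-z_i$ when $p_{\tau_i}<z_i$. If $\tau_i=\infty$, it is at least minus his equilibrium payment. No deviation is profitable, so the sum above is at most $U+\rev$.
\end{proof}

We will also use the random bid of \cite{ST12}. If $z$ has density $1/(v_i-z)$ on $[0,(1-\frac1e)v_i]$, with $z=0$ when $v_i=0$, then for every $p\ge0$
\begin{equation}\label{eq:random}
\E_z\big[(v_i-z)\,\one\{z>p\}\big]\ \ge\ \big(1-\tfrac1e\big)v_i-p .
\end{equation}

\section{Cut Auctions with Sealed Bids}
\label{sec:sealed}

The analysis in \cite{ST12} gives up on the players who win at equilibrium, because their deviations can be noticed. However, a winner leaves the auction. In every round in which he takes part, he has therefore lost all the earlier ones, and the same deviation works for him.

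\begin{theorem}\label{thm:sealed}
With sealed bids, the price of anarchy is at most $\frac e{e-1}$ for every matroid, cut rule and correlated prior. This is tight in the worst case.
\end{theorem}

\begin{proof}
Let $i$ draw $z$ as in \eqref{eq:random} and bid $z$ in every round. His utility is nonnegative. Fix the values and all coins of the equilibrium strategies, and let $\pi_i$ be the lowest equilibrium price among the rounds in which $i$ takes part.

Suppose that $z>\pi_i$, and let $t$ be the first of these rounds with $p_t<z$. Since $i\in C_t$, he wins no earlier round of the equilibrium run. Almost surely $z$ is strictly below the price of each earlier round in which he takes part. So the deviation changes no announcement before round $t$, and hence no bid of another player up to round $t$. Therefore $i$ wins round $t$. By \eqref{eq:random} his utility, averaged over $z$, is at least $(1-\frac1e)v_i-\pi_i$.

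By Lemma \ref{lem:match}, $\sum_{i\in B(v)}\pi_i\le\sum_tp_t$. Summing over $B(v)$ and taking expectations gives $U\ge(1-\frac1e)\opt-\rev$, which is the bound.

Tightness follows from a known single-item example \cite{Thesis}. Two players share a value $V$ with $\Pr[V\le z]=\frac1{e(1-z)}$ on $[0,1-\frac1e]$, and both bid it. A third player has value $1$, wins ties and bids $0$. No bid earns him more than $\frac1e$, so this is an equilibrium. Its welfare is $\frac1e+\E[V]=1-\frac1e$.
\end{proof}

\section{Cut Auctions with Disclosed Bids}
\label{sec:public}

\subsection{Inefficiency of the Transparent Case}

\begin{theorem}\label{thm:lower}
For every $m\ge2$ there are two instances, each with at most $29m^{m+2}$ players, correlated values in $\{0,\frac1m,1\}$, a rule that selects only minimal cuts, and a tie-breaking rule. One is a binary matroid of rank $m^2+8m$. The other is the graphic matroid of a multigraph with at most $9m^{m+1}$ vertices. In both, under any disclosure policy that tells every player who made a positive bid:
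\begin{enumerate}
\item[(a)] with continuous bids, there is a Bayes-Nash equilibrium with $\opt/\SW>m/19$;
\item[(b)] if the bids are the multiples of $\delta$ in $[0,1]$, where $1/\delta$ is any multiple of $2m$, there is a sequential equilibrium with $\opt/\SW>m/19$ in which no player bids above his value at any information set.
\end{enumerate}
\end{theorem}

The auction will walk down a tree, passing about $m^2/2$ valuable players who could each win one round cheaply. None of them knows which round that is, and each has a small chance of reaching the auction of Lemma \ref{lem:example} if he keeps quiet. We describe the instances and the play here, and verify the incentives in Appendix A.

\paragraph{The matroids.}
Take a rooted tree in which each node of depth less than $m$ has children labelled $1,\dots,m$, and each node of depth $m$ has children labelled $1,\dots,8m$, which are leaves. We name a node, and also the edge entering it, by the sequence of labels leading to it. The depth of an edge is the length of its name. Edges of depth at most $m$ are \emph{inner} edges. Each player is a downward path in the tree:
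\begin{itemize}
\item Each inner edge has two \emph{guards}, whose path is that edge.
\item Each leaf $x$ has one \emph{rival}, whose path is the edge entering $x$, and two \emph{hiders}, whose path runs from the root to $x$.
\item For each $\ell\le m$, each leaf $x$ has two \emph{$\ell$-blockers}, whose path consists of the edges of depth at least $\ell$ on the way from the root to $x$.
\end{itemize}
There are at most $4m^m+8m^{m+1}(2m+3)\le29m^{m+2}$ players. Give each edge $f$ a coordinate $\kappa(f)$, and represent a player over $\mathrm{GF}(2)$ by the sum of the unit vectors $u_{\kappa(f)}$ along his path. For the graphic instance take $\kappa(f)=f$. This is the matroid of the multigraph in which each player joins the two ends of his path. For the instance of rank $m^2+8m$, let $\kappa(f)$ be the pair formed by the depth and the last label of $f$. Everything below applies to both choices.

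\paragraph{The values.}
Draw $\sigma\in\{1,\dots,m\}^m$ uniformly, and write $\sigma_{<\ell}$ for its first $\ell-1$ entries. The guards of the $m$ edges on the path from the root to $\sigma$ have value $1$.

For each $\ell\le m$ and $j<\sigma_\ell$, independently choose a uniform leaf $X_{\ell,j}$ below the node $(\sigma_{<\ell},j)$. Both hiders of $X_{\ell,j}$ have value $1$, and both of its $\ell$-blockers have value $\frac1m$.

Call the $8m$ leaves below $\sigma$ \emph{final}. The rival of each final leaf has value $1$. Independently for each final leaf, with probability $\frac12$ one of its two hiders, chosen uniformly, has value $1$. All other values are $0$.

\paragraph{The cuts.}
The auction starts with a \emph{tour}, in which each round is associated with an edge. The first edge is $(1)$. After the round for $f$, the tour moves:
\begin{itemize}
\item to the first edge below $f$, if a guard of $f$ won;
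\item to the next sibling of $f$, if a blocker whose path starts with $f$ won;
\item to the next sibling of $f$, if $f$ enters a leaf and the rival or a hider of that leaf won.
\end{itemize}
In all other cases, or if the required sibling does not exist, the tour ends. The remaining rounds then use any fixed rule for selecting minimal cuts. In the tour round for a leaf edge, the rival of that leaf wins ties. Other ties are broken by any fixed order.

The edges of a tour have distinct coordinates. Let $A$ be the set of coordinates of the edges before $f$, and let $W$ be the set of winners so far. The cut for $f$ is the complement of
\begin{equation}\label{eq:flat}
H=\spn\big(W\cup\{u_c: c\notin A,\ c\ne\kappa(f)\}\big).
\end{equation}
To see that this is a minimal cut, replace each hider in $W$ by the rival of his leaf. The two differ by guards who have won, so the span is unchanged. The winner for an edge $g$ is now $u_{\kappa(g)}$ plus unit vectors of greater depth. By triangularity, $W\cup\{u_c:c\notin A\}$ is a basis. Every unit vector represents a guard or a rival, so $H$ is a hyperplane of the matroid, and $u_{\kappa(f)}\notin H$.

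\paragraph{The strategies.}
Call a leaf \emph{exposed} if one of its hiders has made a positive bid in an earlier round. By assumption, all players observe this.
\begin{enumerate}
\item[(A)] Guards, blockers and all players of value $0$ always bid their value.
\item[(B)] A hider or rival of value $1$ whose leaf is exposed bids $1$.
\item[(C)] A hider or rival of value $1$ whose leaf is not exposed bids $0$, except in the tour round for his own leaf edge, where he bids as in Lemma \ref{lem:example}.
\end{enumerate}

\begin{lemma}\label{lem:play}
Under (A)--(C) the tour proceeds as follows. For $\ell=1,\dots,m$ in turn, an $\ell$-blocker of $X_{\ell,j}$ wins the edge $(\sigma_{<\ell},j)$ for each $j<\sigma_\ell$, and then a guard wins the edge $(\sigma_{<\ell},\sigma_\ell)$. After that, the edge of each final leaf is won by its rival or by a hider of value $1$. In the round for $f$, a player of positive value is in the cut if and only if his path contains $f$. After the tour, all players of positive value are spanned by the winners.
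\end{lemma}

\begin{proof}
Assign each player of positive value to one of the edges listed in the statement. A guard is assigned to his edge, the players of $X_{\ell,j}$ to $(\sigma_{<\ell},j)$, and the players of a final leaf to its leaf edge. Players assigned to the same edge differ only by guards on the path to $\sigma$ above that edge.

Suppose that the tour has proceeded as claimed up to $f$. Players assigned to earlier edges are then spanned by $W$, and their paths avoid $f$. The path of any other player of positive value consists of three kinds of edges:
\begin{itemize}
\item edges above $f$, whose guards have won;
\item at most one edge at the depth of $f$, which is $f$ or a later sibling;
\item deeper edges.
\end{itemize}
By \eqref{eq:flat}, the unit vectors of all these edges other than $f$ lie in $H$. So the player is in the cut exactly when his path contains $f$.

If $f$ is inner, the only positive bids come from the two guards or the two blockers assigned to $f$, because the hiders in the cut are unexposed and bid $0$. If $f$ is a leaf edge, only its rival and a hider of value $1$ can bid more than $0$, and the rival wins ties. So the winner is as claimed, and all players assigned to $f$ become spanned.
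\end{proof}

The expected number of leaves $X_{\ell,j}$ is $m(m-1)/2$. By Lemma \ref{lem:play}, $\SW=9m+\frac{m-1}2$. Replacing each blocker who won on the tour by a hider of his leaf keeps the winners independent, since the two differ by winning guards. Hence $\opt\ge9m+\frac{m(m-1)}2$, and
\begin{equation}\label{eq:ratio}
\frac{\opt}{\SW}\ \ge\ \frac{m(m+17)}{19m-1}\ >\ \frac m{19}.
\end{equation}

\subsection{Bayes-Nash Price of Anarchy}

We now show that no disclosure policy can do more harm, up to a constant. The main idea is that a player should ignore the rounds that are publicly expected to be expensive, since these can be charged to the revenue. Among the other rounds a long run of high prices is unlikely, so a random one of the first few is a good place to bid.

\begin{theorem}\label{thm:upper}
Let the matroid have rank $r$ and $\nu\le n$ parallel classes, and let $k_\nu$ be the least integer $k\ge2$ with $k^{k-1}\ge\nu$. For every cut rule, correlated prior and disclosure policy, the price of anarchy is at most $\min\{12\lceil\sqrt r\,\rceil,\ 12k_\nu+8\}$.
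\end{theorem}

\begin{proof}
The \emph{scale} of a player with $v_i>0$ is the number $\theta\in\{2^j:j\in\mathbb Z\}$ with $2\theta\le v_i<4\theta$. For a given $\theta$, call round $t$ of the equilibrium run \emph{cheap} if $p_t<\theta$, and \emph{expensive} otherwise. Let $D_\theta$ be the number of expensive rounds, and let $B_\theta$ be the set of players of scale $\theta$ in $B(v)$. Then
\[
\opt\le4\sum_\theta\theta\,\E|B_\theta|,\qquad \sum_\theta\theta\,\E[D_\theta]\le2\rev\le2\,\SW .
\]

Fix an integer $k$. Suppose that for each $\theta$ some rounds are \emph{marked}, based on the announcements that precede them. A player of scale $\theta$ draws $J$ uniformly from $\{1,\dots,k\}$, stops at the $J$-th marked round in which he takes part, and bids $\theta$. Let $G_\theta$ count the players of scale $\theta$ who have a cheap round among the first $k$ marked rounds in which they take part. Lemma \ref{lem:stop} gives $\sum_\theta\theta\,\E[G_\theta]\le k\,\SW$. Consequently,
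\begin{equation}\label{eq:reduction}
\E|B_\theta|\le\E[G_\theta]+c\,\E[D_\theta]\ \text{ for all }\theta
\quad\Longrightarrow\quad \opt\le4(k+2c)\,\SW .
\end{equation}
In both parts below we match $B(v)$ to the rounds by Lemma \ref{lem:match}.

For the first bound, mark every round and let $k=\lceil\sqrt r\,\rceil$. If $D_\theta\ge k$, then $|B_\theta|\le r\le kD_\theta$. If $D_\theta<k$, every player of scale $\theta$ who takes part in a cheap round is counted in $G_\theta$, and at most $D_\theta$ members of $B_\theta$ are matched to expensive rounds. In either case $|B_\theta|\le G_\theta+kD_\theta$, so \eqref{eq:reduction} applies with $c=k$.

For the second bound, let $k=k_\nu$ and mark round $t$ if, at equilibrium,
\[
\Pr[\,p_t\ge\theta\mid\text{announcements before round }t\,]\le\tfrac1k .
\]
The probability that round $t$ is unmarked is at most $k$ times the probability that it is unmarked and expensive. So the expected number of rounds that are unmarked or expensive is at most $k\,\E[D_\theta]$. This bounds the expected number of members of $B_\theta$ matched to such rounds.

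Every other member of $B_\theta$ takes part in a cheap marked round. Either he is counted in $G_\theta$, or his parallel class is \emph{unlucky}: it takes part in at least $k$ marked rounds, and the first $k$ of them are expensive. For a fixed class, let $E_j$ be the event that its first $j$ marked rounds exist and are expensive. Then $\Pr[E_1]\le\E[D_\theta]$. Whether $E_{j-1}$ holds and round $t$ is the $j$-th marked round of the class is determined by the announcements before $t$. Hence $\Pr[E_j]\le\Pr[E_{j-1}]/k$, and the expected number of unlucky classes is at most
\[
\nu\,k^{-(k-1)}\,\E[D_\theta]\le\E[D_\theta].
\]
A basis contains at most one player of each class, so \eqref{eq:reduction} applies with $c=k+1$.
\end{proof}

\begin{corollary}\label{cor:main}
With public bids, the worst-case price of anarchy over correlated priors, cut rules and tie-breaking rules is $\Theta(\min\{\sqrt r,\log n/\log\log n\})$ for matroids with at most $n$ elements and rank at most $r$. For graphic matroids of rank at most $r$, with any number of parallel edges, it is $\Theta(\log r/\log\log r)$.
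\end{corollary}

\begin{proof}
We have $k_\nu=O(\log\nu/\log\log\nu)$, and a graphic matroid of rank $r$ has $\nu\le\binom{r+1}2$. For the lower bounds, apply Theorem \ref{thm:lower} with the largest $m$ that fits the given size. If there is none, the claimed bound is a constant.
\end{proof}

\section{Cut Auctions that Tolerate Disclosure}
\label{sec:robust}

\subsection{Maximal Cuts}

In the lower bound, a player who sees a cheap round of his own never gets another. The auctioneer can prevent this by using \emph{maximal cuts}, in which $C_t$ is the set of all players outside $\spn(W_{t-1})$. Each player then takes part in an initial segment of the rounds. He still does not know how long this segment is, or which rounds will be cheap. This is the situation in the Big Match, where one irreversible move must be timed against an arbitrary sequence.

Consider a sequence of rounds, each cheap or expensive. Before each round, let $d$ be the number of expensive rounds so far minus the number of cheap ones. As long as $d$ has not reached $-1$, stop with probability $h_d=1/(d+2)^2$.

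\begin{lemma}[Blackwell and Ferguson \cite{BF}]\label{lem:big}
For any fixed sequence in which $d$ reaches $-1$, this rule stops at a cheap round with probability $\frac14$.
\end{lemma}

\begin{proof}
Let $\phi(d)=\frac{d+1}{2(d+2)}$, so that $\phi(-1)=0$. Since $1-h_d=\frac{(d+1)(d+3)}{(d+2)^2}$, for $d\ge0$ we have
\[
h_d+(1-h_d)\,\phi(d-1)=\phi(d)=(1-h_d)\,\phi(d+1).
\]
The two sides correspond to a cheap round and an expensive round. By backward induction from the first time that $d=-1$, the probability of success from any earlier round, given that the rule has not yet stopped, is $\phi(d)$. Initially it is $\phi(0)=\frac14$.
\end{proof}

\begin{theorem}\label{thm:maximal}
With maximal cuts, the price of anarchy is at most $12$ for every matroid, correlated prior and disclosure policy.
\end{theorem}

\begin{proof}
In the equilibrium run, player $i$ takes part in rounds $1,\dots,T_i$, and $i\in\spn(W_{T_i})$. He regards round $t$ as cheap if $p_t<v_i/2$, uses the stopping rule above, and bids $v_i/2$. Let $Y$ be the set of players whose counter $d$ reaches $-1$ within their $T_i$ rounds. The equilibrium run is independent of the coins of the stopping rules. So Lemmas \ref{lem:stop} and \ref{lem:big} give
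\[
\E\Big[\sum_{i\in Y}v_i\Big]\le8\,\SW .
\]

If $i\notin Y$, at least half of the first $T_i$ rounds have price at least $v_i/2$. For $\theta>0$, let $S_\theta=\{i\in B(v)\setminus Y: v_i/2\ge\theta\}$. If this set is nonempty, let $T$ be the largest $T_i$ over its members. The set is independent and is spanned by $W_T$, so
\[
|S_\theta|\le T\le2\,|\{t:p_t\ge\theta\}| .
\]
Integrating over $\theta$ gives $\sum_{i\in B(v)\setminus Y}v_i\le4\sum_tp_t$. Therefore $\opt\le8\,\SW+4\rev\le12\,\SW$.
\end{proof}

\subsection{Independent Values}

With independent values, the bluffing technique of \cite{ST12} lets a player follow a run that is independent of his own value. In a matching market he then waits for a target item chosen in advance. In a cut auction the matching of Lemma \ref{lem:match} depends on future cuts, so he has to compute a substitute online.

We use the following result of Aggarwal et al.\ \cite[Theorem 1]{AGKM}. The vertices on one side of a bipartite graph have known nonnegative weights. Those on the other side arrive one at a time with their edges, and each must be matched on arrival or never. There is a randomized algorithm for which, on every fixed graph and arrival order, the expected weight of the matched vertices is at least $1-\frac1e$ times the maximum.

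\begin{theorem}\label{thm:indep}
If values are independent, the price of anarchy is at most $2(\frac e{e-1})^2<5.01$ for every matroid, cut rule and disclosure policy.
\end{theorem}

\begin{proof}
Player $i$ samples a profile $w$ from the prior and sets $\tilde v=(v_i,w_{-i})$. He plays the equilibrium strategy of type $w_i$. Meanwhile he runs the online algorithm, with coins $\xi$, on the vertex set $B(\tilde v)$ with weights $\tilde v$. Round $t$ arrives, before its bids are due, with edges to $B(\tilde v)\cap C_t$. If the algorithm matches this round to $i$, he makes the random bid of \eqref{eq:random} and bids $0$ afterwards.

Let $\rho$ be the equilibrium run on the profile $(w_i,v_{-i})$, and let $P_i(\rho)$ be the payment of $i$ in it. The actual run agrees with $\rho$ until $i$ is matched. By \eqref{eq:random}, his expected utility is at least
\[
\E\Big[\sum_t\one\{i\text{ is matched to }t\}\Big(\big(1-\tfrac1e\big)\tilde v_i-p_t(\rho)\Big)-P_i(\rho)\Big],
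\]
where the matching is the one that the algorithm computes on $\rho$.

Because values are independent, $\rho$, $\tilde v$ and $\xi$ are independent, $\rho$ is distributed as an equilibrium run, and $\tilde v$ is distributed as the prior. Their joint law is thus the same for all $i$, and we may add these bounds inside a single expectation. For fixed $\rho$ and $\tilde v$, the graph has a perfect matching by Lemma \ref{lem:match}. So the expected matched weight is at least $(1-\frac1e)\opt$. Each round is matched at most once, and we obtain
\[
U\ge\big(1-\tfrac1e\big)^2\opt-2\rev .
\]
The theorem follows from $U+2\rev=\SW+\rev\le2\,\SW$.
\end{proof}

\section*{Appendix A: Proof of Theorem \ref{thm:lower}}

By \eqref{eq:ratio}, it remains to support the play of Lemma \ref{lem:play} in equilibrium. Call an information set \emph{on path} if it arises when everyone follows (A)--(C). Steps 1--3 apply to both bid spaces, and they use rule (C) only at on-path information sets.

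We will use one observation repeatedly. Say that player $i$ is \emph{covered} if he is spanned by a set of other players, each of whom bids at least $v_i$ in every remaining round in which he takes part. A cut is the complement of a flat, so every cut containing $i$ contains one of these players. A covered player therefore cannot get positive utility, and bidding his value is optimal for him.

\paragraph{Step 1: rule (A).}
A player of value $0$ cannot gain anything. A guard or blocker is covered by his twin, who has the same vector and the same value and follows (A). So (A) is optimal after every history, for all beliefs.

\paragraph{Step 2: hiders of exposed leaves.}
Let a hider of an exposed leaf $x$ have value $1$. If $x$ is one of the leaves $X_{\ell,j}$, the other hider also has value $1$ and follows (B). Otherwise $x$ is final. Then the hider is spanned by the rival of $x$, who has value $1$ and follows (B), together with the guards on the path to $\sigma$. In both cases he is covered. So (B) is optimal for him after every history, for all beliefs, and he cannot get positive utility once his leaf is exposed.

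\paragraph{Step 3: rule (C) on path.}
Consider first the round for the edge of a final leaf $x$. By Lemma \ref{lem:play}, this is the only round in which its rival takes part. He assigns probability $\frac12$ to the presence of a hider of value $1$, because the earlier bids are independent of this event. A hider of value $1$ who reaches this round knows that the rival has value $1$ and that all other participants have value $0$. Whatever bid one of these two players makes, one of them wins, and both are then spanned. So they are playing the auction of Lemma \ref{lem:example}. Their bids are optimal and yield $\frac12$.

Now consider a hider of $x$ with value $1$, in the round for the inner edge of depth $\ell$ on his path. Define the events
\[
Q=\{\sigma_{<\ell}=x_{<\ell},\ \sigma_\ell>x_\ell,\ X_{\ell,x_\ell}=x\},\qquad
L=\{x\text{ is final and this hider has value }1\}.
\]
Following (C) gives him $\frac12$ on $L$ and $0$ otherwise. Suppose instead that he makes a positive bid. On $Q$ he gets at most $1$. Outside $Q$ the current edge lies on the path to $\sigma$, so its guards bid $1$ and winning is not profitable. If he loses, his leaf is exposed, and by Step 2 he gets at most $0$ whatever he does later. It therefore suffices to show that, given his information, $Q$ is at most half as likely as $L$.

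There are $8m\cdot m^{m-\ell}$ leaves below a node of depth $\ell$, so the prior probabilities satisfy
\[
\Pr[Q]=\frac1{m^{\ell-1}}\cdot\frac{m-x_\ell}m\cdot\frac1{8m\cdot m^{m-\ell}}
<\frac1{8m^m}=\frac12\Pr[L].
\]
The hider knows that his value is $1$, and that the event $I=\{\sigma_{<\ell}=x_{<\ell},\ \sigma_\ell\ge x_\ell\}$ has occurred. Both facts are implied by $Q$, and both are implied by $L$. Given $I$, the earlier bids are determined by the leaves $X_{\ell',j}$ of the earlier rounds. Given $I$, those leaves are independent of $\sigma$, of the remaining random choices, and hence of $Q$, $L$ and his value. So his information leaves the ratio of the probabilities of $Q$ and $L$ unchanged, as required.

Thus no hider or rival gains from a first departure from (C), however he continues. Together with Step 1, this shows that (A)--(C) is a Bayes-Nash equilibrium, and proves part (a).

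\paragraph{Step 4: completing the sequential equilibrium.}
On the grid the game is finite and has perfect recall. We keep (A) and (B) everywhere, and keep (C) at on-path information sets. Call the other information sets \emph{free}. They all belong to players of value $1$, so no choice made there is an overbid. We fill them in by the perturbation method of Selten \cite{Selten}.

Let $K$ be the number of allowed bids, $r$ the rank, and $0<\epsilon<1/K$. At an information set that is not free, fix the behavior as follows. Each bid receives probability $\eta$, and the remaining probability $1-K\eta$ follows the prescribed rule. Here $\eta=\epsilon^{r+1}$ for hiders of value $0$, and $\eta=\epsilon$ for everyone else. At each free information set, place an agent who has the payoff of the player and must give each bid probability at least $\epsilon$. By Nash's theorem, the game among these agents has an equilibrium. It is fully mixed, so Bayes' rule defines beliefs everywhere.

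Let $\epsilon\to0$ along a sequence on which strategies and beliefs converge. The limit beliefs are consistent by construction, and the limit play is that of Lemma \ref{lem:play}. At a free information set, a bid that is not a best reply in the perturbed game has probability exactly $\epsilon$. By continuity, the limit uses only best replies there. Steps 1--3 establish optimality at all other information sets, except for those of a rival of value $1$ whose leaf $x$ is exposed.

Such a rival knows that $x$ is final. Consider a node of his information set at which both hiders of $x$ have value $0$. One of them has made a positive bid. Change the value of that hider to $1$, keeping all other values and all bids fixed. This gives another node of the same information set, and distinct nodes give distinct nodes. The change has three effects on the probability of the node:
\begin{itemize}
\item The prior probability of the value profile is halved.
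\item The probabilities of the other players' moves stay the same.
\item The probability of this hider's moves, of which there are at most $r$, goes from at most $\epsilon^{r+1}$ to at least $\epsilon^r$.
\end{itemize}
So in the perturbed game, the rival assigns probability at most $2\epsilon$ to both hiders having value $0$. In the limit he is certain that one of them has value $1$ and follows (B). That hider and the guards on the path to $\sigma$ span the rival. Hence he is covered, and (B) is optimal for him too.

No player can therefore gain by changing his bid at a single information set. In a finite game with perfect recall and consistent beliefs, this implies sequential rationality \cite{HJS}. The limit is a sequential equilibrium, which proves part (b). \qed

\end{document}
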